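\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\HS}{\mathcal S}
\newcommand{\wh}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\bf Minimax Forecasting with One, Two, or Three\\ Functional Factors of Arbitrary Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well the approximate functional factor model of Otto and Salish can be fitted from $T$ curves when the factor variances may be arbitrarily small and the error spectrum is unrestricted. We consider the stationary Gaussian model with bounded total variance, bounded autoregressive coefficients, and a standardized spectral density bounded above and below. Let $\rho\le1/8$ be a lower bound on the serial correlation of the least predictable combination of factors. In probability, the minimax excess squared forecast error is of order $1/T$ with one factor, $\min\{T^{-1/2},1/(T\rho^2)\}$ with two, and $\min\{T^{-1/2},1/(T\rho^3)\}$ with any fixed larger number. We also find the minimax rates for recovering the factor component. A spectral procedure that knows neither $\rho$ nor the number of factors attains these rates, except for the cap $T^{-1/2}$, which principal components attain. Forecasts from a bounded number of eigenfunctions of the cumulative autocovariance operator have worst-case error of order at least $T^{-1/2}$, even with a single strongly autocorrelated factor.
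\end{abstract}

\noindent{\it Keywords:} Curve data, forecasting, minimax rate, reducing subspace, weak factors

\noindent{\it JEL Classification:} C32, C38, C53, C55

\section{Introduction}

Factor models summarize a high-dimensional time series by a few scalar series. One branch of the literature defines these series by their serial dependence and treats the remainder as white noise. Bathia, Yao and Ziegelmann (2010) developed this view for curves, and Lam, Yao and Bathia (2011) and Lam and Yao (2012) for large panels. Otto and Salish (2022) turned it into a complete forecasting model, in which the projections of the curves on the factor space follow a vector autoregression (VAR). They estimate its components at parametric rates from the cumulative autocovariance operator.

An attraction of their model is that a factor need not have a large variance. It only has to be predictable. Their rates, however, refer to one fixed model, and their estimator ranks directions by autocovariance, which shrinks with the variance. We therefore ask whether predictability alone suffices. Can the model be learned at the parametric rate uniformly over the factor variances and the error covariance, and what does weak predictability cost?

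We answer both questions for stationary Gaussian curves with total variance at most one, under fixed bounds on the VAR coefficients and the standardized spectral density. Let $\rho\in(0,1/8]$, which may depend on $T$, bound the predictability of the $K$ factors from below. The minimax squared errors, in probability, have the following orders.
\begin{center}
\begin{tabular}{lccc}
\toprule
&$K=1$&$K=2$&$K\ge3$\\
\midrule
Forecast&$\dfrac1T$&$\dfrac1{\sqrt T}\wedge\dfrac1{T\rho^2}$&$\dfrac1{\sqrt T}\wedge\dfrac1{T\rho^3}$\\[2.5ex]
Factor component&$1\wedge\dfrac1{T\rho^2}$&$1\wedge\dfrac1{T\rho^3}$&$1\wedge\dfrac1{T\rho^3}$\\[1.5ex]
\bottomrule
\end{tabular}
\end{center}
For fixed $\rho$, every entry is parametric. The cost of a small $\rho$ depends on the number of factors. A single weakly autocorrelated factor is hard to find, but it is correspondingly useless for forecasting. With two factors, it can be a leading indicator of the other one. With three, the indicator can owe its predictability to a still fainter factor, which hides it better. Further factors do not change the order.

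The parametric rate rests on a feature of the model that the cumulative autocovariance operator does not use. Under stationarity, the weak cross-correlation condition of Otto and Salish (2022) makes the factor space invariant under the covariance operator. Whitening the curves then changes the sizes of the factors but leaves the factor space in place. Without that condition, no forecast beats $T^{-1/2}$ uniformly, even for one strongly autocorrelated factor.

The closest work on factor strength concerns large panels. Li, Wang and Yao (2017) locate the detection threshold of the sample autocovariance matrix under isotropic noise. Gao and Tsay (2022) let a few noise eigenvalues diverge and project them out. Qiao, Wang, Yao and Zhang (2025) improve the separation of factors by placing a truncated inverse covariance matrix between two autocovariances; their factor eigenvalues diverge relative to those of the noise. These papers analyze particular estimators under lower bounds on factor strength, which we do not impose. For curves, Mas and Roche (2026) obtain minimax prediction rates in general functional autoregressions. Their rates depend on the eigenvalue decay and are slower than $1/T$ in the polynomial and exponential cases they work out. To our knowledge, the rates above and their dependence on $K$ are new.

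Several of our tools are borrowed. Standardizing autocovariances goes back to Box and Tiao (1977), weighted factor scores to Bartlett (1937), and our type of tuning rule to Lepski (1991). Invariant subspaces of a covariance matrix underlie the envelope models of Cook, Li and Chiaromonte (2010). The exponent three is related to the finding of Cai and Zhang (2018) that the left and right singular spaces of a noisy rectangular matrix have different thresholds.

Section~\ref{sec:model} sets out the model and the limits of the existing estimator. Section~\ref{sec:est} constructs our procedure, Section~\ref{sec:minimax} gives the minimax rates, and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

Throughout, $H=L^2([0,1])$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_\HS$ the Hilbert--Schmidt norm, and $^*$ the adjoint. An operator on $H$ acts on $H^p$ coordinate by coordinate.

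\section{The Model with Arbitrary Factor Variances}\label{sec:model}

We observe $Y_1,\dots,Y_T$ from the orthogonalized form of the model of Otto and Salish (2022),
\[
Y_t=\mu+\sum_{l=1}^KF_{l,t}\psi_l+\epsilon_t .
\]
The loadings $\psi_l$ are orthonormal and span the factor space $H_F$, and $\epsilon_t\in H_F^\perp$. Let $P$ be the orthogonal projection on $H_F$, and let $Q=I-P$.

\begin{assumption}\label{as:1} The process $(Y_t)$ is stationary and Gaussian, and
\begin{itemize}
\item[(a)] $F_t=\sum_{\tau=1}^pA_\tau F_{t-\tau}+\eta_t$ is a stable VAR with i.i.d.\ centered nondegenerate innovations, and the $\epsilon_t$ are i.i.d.\ and centered;
\item[(b)] the processes $(F_t)$ and $(\epsilon_t)$ are independent.
\end{itemize}
\end{assumption}

We allow $A_p=0$, so $p$ is only an upper bound on the lag order. In the stationary Gaussian case, part (b) follows from the conditions of Otto and Salish (2022). Their Assumption 1(a) makes $\epsilon_t$ uncorrelated with earlier curves. Their Assumption 3(b) bounds $E\|T^{-1/2}\sum_tF_t\epsilon_{t-j}(s)\|$ for every $j\ge0$. By Jensen's inequality this expectation is at least $T^{-1/2}(T-j)\|E[F_t\epsilon_{t-j}(s)]\|$, so the remaining cross-covariances vanish too.

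Consequently the covariance operator $C$ of $Y_t$ commutes with $P$. The factor space is thus spanned by principal components, although these may lie anywhere in the spectrum and may share their eigenvalues with many error directions. Put $\Sigma_\tau=E[F_tF_{t-\tau}']$. Our targets do not depend on the rotation of the loadings, so we take $\Sigma_0$ diagonal with entries $\theta_1\ge\dots\ge\theta_K>0$, and we set $\theta_2=0$ if $K=1$. The total variance is $\sigma^2=\tr C$.

\begin{assumption}\label{as:2} For given constants $\bar K$, $L\ge1$ and $M\ge6$,
\begin{itemize}
\item[(a)] $1\le K\le\bar K$ and $\|[A_1,\dots,A_p]\|\le L$;
\item[(b)] $M^{-1}\Sigma_0\le\sum_{\tau\in\mathbb Z}\Sigma_\tau e^{-\mathrm i\tau x}\le M\Sigma_0$ for all real $x$.
\end{itemize}
\end{assumption}

Part (b) keeps the factors away from unit roots and from exact linear relations across time. Nothing is assumed about eigenvalue gaps, eigenvalue decay, or a minimal size of the $\theta_l$. We measure predictability by
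\[
\rho_F^2=\lambda_{\min}\Big(\sum_{\tau=1}^pR_\tau R_\tau'\Big),\qquad R_\tau=\Sigma_0^{-1/2}\Sigma_\tau\Sigma_0^{-1/2}.
\]
This index is unchanged by rescaling the factors. It is positive exactly when the identification condition of Otto and Salish (2022, Assumption 1(b)) holds with $p$ lags. For $K=p=1$ it equals $|A_1|$.

Let $X_t=(Y_{t-1},\dots,Y_{t-p})$. The two targets are the factor component and the predictor,
\[
\chi(y)=\mu+P(y-\mu),\qquad m(x)=E[Y_t\mid X_t=x]=\mu+A(x-EX_t),
\]
where $A=PAP:H^p\to H$ is represented by $[A_1,\dots,A_p]$. For estimated maps $\wh\chi$ and $\wh m$, the losses are
\[
\ell_\chi=E^\circ\|\wh\chi(Y_t^\circ)-\chi(Y_t^\circ)\|^2,\qquad
\ell_m=E^\circ\|\wh m(X_t^\circ)-m(X_t^\circ)\|^2,
\]
where $E^\circ$ integrates over an independent copy of the process. Thus $\ell_m$ is the excess mean squared forecast error.

Otto and Salish (2022) use the sample mean $\wh\mu$ and the span $H_J$ of the leading $J\le K_{max}$ eigenfunctions of $\wh D=\sum_{\tau=1}^{q_0}\wh C_\tau\wh C_\tau^*$, where $\wh C_\tau$ is the sample autocovariance operator. A small factor defeats this choice, however $J$ and the lag order are selected.

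\begin{proposition}\label{prop:D}
Fix $q_0$, $K_{max}$, $\psi_1$, and an error covariance of infinite rank. Let Assumption~\ref{as:1} hold with $K=p=1$, $A_1=1/2$ and $\theta_1=\theta_0T^{-1/2}$. There are $\theta_0,c>0$ such that, for large $T$, the following hold with probability at least $0.9$ for all $1\le J\le K_{max}$:
\begin{itemize}
\item[(a)] the orthogonal projection on $\wh\mu+H_J$ has $\ell_\chi\ge c$;
\item[(b)] every predictor with values in $\wh\mu+H_J$ has $\ell_m\ge cT^{-1/2}$.
\end{itemize}
\end{proposition}

Along the same sequence of models, the procedure of the next section achieves order $1/T$ for both losses.

\section{Estimation}\label{sec:est}

Divide the sample into blocks $0,\dots,4$ of $n+p$ consecutive curves, separated by gaps of length $\lceil\log T\rceil$, with $n$ as large as possible. Each block contains $n$ pairs $(Y_t,X_t)$. From now on, $\wh\mu$ and $\wh C$ are the sample mean and covariance of $Y_t$ in block 0, and $\wh B_j:H^p\to H$ is the sample cross-covariance of $Y_t$ and $X_t$ in block $j$. Sample covariances have divisor $n$ and are centered within the block. For a tuning constant $c_0$, put
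\[
\wh\sigma^2=\tr\wh C,\qquad\kappa=c_0\wh\sigma/\sqrt n,\qquad
\mathcal H=\{2^j\kappa:\ j=0,1,\dots,\ 2^j\kappa\le\wh\sigma\}.
\]

\subsection{Estimation of the factor component}

For $h\in\mathcal H$, define the commuting positive operators
\[
W_h=\wh C^{1/2}+hI,\qquad E_h=\wh C^{1/2}W_h^{-1},\qquad\Lambda_h=W_h^{-1}W_\kappa^{-1}.
\]
We replace the cumulative autocovariance operator by
\[
\wh D_h=\tfrac12\big(\wh D_h^{(1)}+\wh D_h^{(1)*}\big),\qquad
\wh D_h^{(i)}=W_h^{-1}\wh B_i\Lambda_h\wh B_2^*W_h^{-1},\quad i=1,3.
\]
The weight $\Lambda_h$ amplifies faint lagged directions. Taking the two autocovariances from different blocks removes the bias that this would otherwise cause.

Let $\wh P_h$ be the spectral projection of $\wh D_h$ for the eigenvalues above $(\kappa/h)^2$. We select the smallest ridge that retains what larger ridges have found:
\[
\wh h=\min\big\{h\in\mathcal H:\ \|(I-\wh P_h)\wh P_{h'}E_{h'}\|\le1/4\ \text{ for all }h'\in\mathcal H,\ h'\ge h\big\}.
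\]
The largest element of $\mathcal H$ always qualifies. Let $\wh K$ be the rank of $\wh P_{\wh h}$, and let the columns of $\wh U:\mathbb R^{\wh K}\to H$ be the corresponding orthonormal eigenfunctions. With $W=W_{\wh h}$, the estimated loadings and factor component are
\[
\wh\Psi=W\wh D_{\wh h}^{(3)}\wh U,\qquad
\wh\Pi=\wh\Psi(\wh\Psi^*W^{-1}\wh\Psi)^{-1}\wh\Psi^*W^{-1},\qquad
\wh\chi(y)=\wh\mu+\wh\Pi(y-\wh\mu),
\]
where $\wh\Pi=0$ if $\wh K=0$.

The scores are thus weighted least squares coefficients, with a regularized version of $C^{-1/2}$ as the weight. A heuristic explains this power. With one factor, the loading error along an error direction of variance $\lambda_j$ is about $\{\lambda_j/(T\theta_1)\}^{1/2}$. The weight $C^{-s}$ then passes a variance of about $T^{-1}\sum_j\lambda_j(\lambda_j/\theta_1)^{1-2s}$ into the score, and only $s=1/2$ removes $\theta_1$.

\begin{theorem}\label{thm:chi}
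Let Assumptions~\ref{as:1}--\ref{as:2} hold with $\rho_F>0$, let $\delta\in(0,1)$, and put $\alpha_T=c_0^2\sigma^2/T$. There are constants $\underline c,c,T_0$, depending only on $(\bar K,p,L,M,\delta)$, such that for $T\ge T_0$ and $\underline c\le c_0\le\sqrt n$, with probability at least $1-\delta$,
\begin{itemize}
\item[(a)] $\wh\Pi$ is well defined, $\wh K\le K$, and $\ell_\chi\le c\min\{\sigma^2,\alpha_T/\rho_F^3\}$;
\item[(b)] if $K=1$, then $\ell_\chi\le c\alpha_T/\rho_F^2$;
\item[(c)] if $\theta_K\ge c\alpha_T/\rho_F^2$, then $\wh K=K$ and $\ell_\chi\le c\alpha_T/\rho_F^2$.
\end{itemize}
\end{theorem}

Parts (a) and (b) do not require that every factor is found. They show that whatever is missed contributes little to the curves.

\subsection{Estimation of the predictor}

For a finite-dimensional subspace $\mathcal V\subset H$ with orthogonal projection $P_{\mathcal V}$, let $\wh A$ minimize
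\begin{equation}\label{eq:ridge}
\frac1n\sum_{t\text{ in block }4}\|Y_t-\bar Y-\widetilde A(X_t-\bar X)\|^2+\kappa^2\|\widetilde A\|_\HS^2
\end{equation}
over all $\widetilde A:H^p\to H$ with $\widetilde A=\widetilde AP_{\mathcal V}$. Bars denote means over block 4. The predictor is $\wh m(x)=\bar Y+\wh A(x-\bar X)$.

\begin{theorem}\label{thm:m}
Under the conditions of Theorem~\ref{thm:chi}, and with constants of the same kind, each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] If $\mathcal V$ is the range of $W^{-1}\wh\Psi$, then $\ell_m\le c\alpha_T$ for $K=1$, $\ell_m\le c\alpha_T/\rho_F^2$ for $K=2$, and $\ell_m\le c\alpha_T/\rho_F^3$ for $K\ge3$.
\item[(b)] If $\mathcal V$ is spanned by the leading $\lceil\sqrt n\rceil$ eigenfunctions of $\wh C$, then $\ell_m\le c\alpha_T\sqrt T$.
\end{itemize}
\end{theorem}

Part (a) regresses the curves on the lagged factor scores. Part (b) is the familiar slow rate for a principal component forecast in the spirit of Aue, Norinho and H\"ormann (2015).

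\subsection{Practical guidance}

All computations take place in the span of the observed curves. They require $O(\log^2T)$ spectral decompositions of matrices of order at most $T$. The only inputs are $p$ and $c_0$. If $\bar K$, $L$ and $M$ are unknown, $c_0$ may diverge arbitrarily slowly, at the price of the factor $c_0^2$ in the bounds. The five blocks and the numerical constants are chosen to keep the proofs short, and we make no claim about performance in small samples.

\section{Minimax Rates}\label{sec:minimax}

Let $\mathcal P(K,\rho)$ consist of the models that satisfy Assumptions~\ref{as:1}--\ref{as:2} and have exactly $K$ factors, $\sigma^2\le1$, and $\rho_F\ge\rho$. Let $\mathcal R_m(K,\rho)$ be the infimum of the numbers $x$ for which some estimator has $\Pr(\ell_m>x)\le1/4$ throughout this class. Define $\mathcal R_\chi(K,\rho)$ likewise. All measurable estimators are admitted, including nonlinear maps.

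\begin{theorem}\label{thm:minimax}
Fix $K$, $p$, $L\ge1$ and $M\ge6$. There is $T_0$ such that, uniformly in $T\ge T_0$ and $0<\rho\le1/8$,
\[
\mathcal R_m(K,\rho)\asymp\begin{cases}T^{-1},&K=1,\\T^{-1/2}\wedge(T\rho^2)^{-1},&K=2,\\T^{-1/2}\wedge(T\rho^3)^{-1},&K\ge3,\end{cases}
\qquad
\mathcal R_\chi(K,\rho)\asymp\begin{cases}1\wedge(T\rho^2)^{-1},&K=1,\\1\wedge(T\rho^3)^{-1},&K\ge2.\end{cases}
\]
\end{theorem}

The theorem says when a search for predictable factors can improve on the rate of principal components in the worst case. It always can with one factor. It can with two factors exactly when $\rho T^{1/4}\to\infty$, and with three or more exactly when $\rho T^{1/6}\to\infty$.

Our last result shows that Assumption~\ref{as:1}(b) is needed for these gains, and that the variance condition for $\wh K=K$ in Theorem~\ref{thm:chi}(c) has the right order.

\begin{proposition}\label{prop:sharp} Fix $p$, $L\ge1$ and $M\ge6$.
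\begin{itemize}
\item[(a)] Suppose that Assumption~\ref{as:1}(b) is weakened to independence of $\epsilon_t$ from $Y_{t-1},Y_{t-2},\dots$, with $m$ still the conditional mean. Then $\mathcal R_m(1,1/8)\ge cT^{-1/2}$ for some $c>0$.
\item[(b)] For $K\ge2$ there is $c>0$ with the following property. For all $0<\rho\le1/8$, every estimator of the number of factors errs with probability at least $3/8$ at some model in $\mathcal P(K-1,\rho)\cup\mathcal P(K,\rho)$ whose factor variances all exceed $c\{1\wedge(T\rho^2)^{-1}\}$.
\end{itemize}
\end{proposition}

\section{Conclusion}\label{sec:conc}

Under Assumptions~\ref{as:1}--\ref{as:2}, predictability alone suffices for parametric estimation and forecasting, however small the factors are. Weak predictability costs nothing when forecasting with one factor. It multiplies the risk by $\rho^{-2}$ with two factors and by $\rho^{-3}$ with more, until the principal component rate takes over.

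Three questions remain. The first is the extension to non-Gaussian and heteroskedastic curves, which Otto and Salish (2022) allow. The second is the sharp dependence on $K$ and $L$, which we hold fixed. The third is whether sample splitting can be avoided.

\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section{Technical Appendix}

\subsection{Notations and Definitions}

Let $\Gamma$ be the covariance of $X_t$, so that $B=A\Gamma$ is the cross-covariance of $Y_t$ and $X_t$. Write $\|f\|_C=\|C^{1/2}f\|$ and $[G,P]=GP-PG$. Assumptions~\ref{as:1} and \ref{as:2}(b) give, for all finitely supported sequences $(f_t)$ in $H$,
\begin{equation}\label{eq:riesz}
M^{-1}\sum_t\|f_t\|_C^2\le\Var\Big(\sum_t\langle f_t,Y_t\rangle\Big)\le M\sum_t\|f_t\|_C^2 .
\end{equation}
In particular $M^{-1}C\le\Gamma\le MC$. Let $r_1$ be the Euclidean norm of the first $p$ autocorrelations of $F_{1,t}$. Then $r_1,\rho_F\le\sqrt p$, and $r_1=\rho_F$ if $K=1$. For $h\in\mathcal H$, put
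\[
\nu=\kappa/h,\quad D_h=W_h^{-1}B\Lambda_hB^*W_h^{-1},\quad S_h=(D_h+\nu^2I)^{1/2},\quad
V_h=\Lambda_h\wh B_2^*W_h^{-1}S_h^{-1}.
\]

We fix $\gamma=10^{-4}$, then a small $\beta\in(0,\gamma]$ depending on $(p,M)$, and then a large $\underline c\ge1$. The symbol $\lesssim$ hides constants depending only on $(\bar K,p,L,M,\delta)$. An event holds \emph{with high probability} (w.h.p.) if its failure probability can be made arbitrarily small, uniformly over the models, by increasing $\underline c$ and $T_0$. Only a bounded number of such events is used.

We use Chevet's inequality combined with Gaussian concentration (Vershynin, 2018, Chapters 5 and 8). For an array $\bm N$ of independent standard normal variables, Hilbert--Schmidt operators $G_1,G_2$, and $d\ge1$, it gives
\begin{equation}\label{eq:chevet}
(E\|G_1\bm NG_2\|^d)^{1/d}\le c\big(\|G_1\|\|G_2\|_\HS+\|G_1\|_\HS\|G_2\|+\sqrt d\,\|G_1\|\|G_2\|\big)
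\end{equation}
with an absolute constant $c$. As a special case, a centered Gaussian vector with covariance $\Sigma$ has $L^d$ norm at most $c(\sqrt{\tr\Sigma}+\sqrt{d\|\Sigma\|})$.

\subsection{Proof of Proposition \ref{prop:D}}

Let $\Sigma_\epsilon$ be the error covariance. By the central limit theorem for finitely dependent Hilbert-valued sequences, the operators $\sqrt TQ\wh C_\tau Q$ converge jointly in law to $\mathcal G_\tau=\Sigma_\epsilon^{1/2}\bm N_\tau\Sigma_\epsilon^{1/2}$, with independent standard normal arrays $\bm N_\tau$. The mixed blocks of $\sqrt T\wh C_\tau$ are $O_P(\sqrt{\theta_1})$, and the factor block tends to $\theta_02^{-\tau}P$. Hence, in Hilbert--Schmidt norm,
\[
T\wh D\Rightarrow\mathcal D+\lambda_0P,\qquad\mathcal D=\sum_\tau\mathcal G_\tau\mathcal G_\tau^*,\qquad\lambda_0\le\theta_0^2/3 .
\]
Almost surely $\mathcal D$ has infinite rank. Choose $\theta_0$ so that its $K_{max}$-th eigenvalue exceeds $\theta_0^2$ with probability at least $0.95$. Pass to an almost surely convergent representation and work on this event.

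The leading eigenfunction $g_T$ of $\wh D$ approaches the unit sphere of the top eigenspace of $\mathcal D$. That space is finite-dimensional and orthogonal to the kernel of $\Sigma_\epsilon$, so $\liminf\langle g_T,\Sigma_\epsilon g_T\rangle>0$. If $P_J$ is the projection on $H_J$, then $\ell_\chi\ge\|P_J\Sigma_\epsilon^{1/2}\|_\HS^2\ge\langle g_T,\Sigma_\epsilon g_T\rangle$. This gives (a) for small $c$. Moreover, $\|P_J\psi_1\|^2\le\langle\psi_1,\wh D\psi_1\rangle/\lambda_J(\wh D)\le1/2$ eventually. Projecting the forecast error on $H_J^\perp$ yields $\ell_m\ge\frac14\theta_1\|(I-P_J)\psi_1\|^2\ge\theta_1/8$. \qed

\subsection{Auxiliary Lemmas}

The following lemmas hold under Assumptions~\ref{as:1}--\ref{as:2}. They are proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{L1}
The total variation distance between the joint law of the five blocks and the product of their laws tends to zero, uniformly over the models.
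\end{lemma}

We may therefore treat the blocks as independent in all upper bounds.

\begin{lemma}\label{L2}
Let $\zeta$ and $\Delta$ be the errors of the sample mean and sample covariance of $(Y_t,X_t)$ in one block. Let $G_1,G_2$ be nonrandom bounded operators with values in $H^{p+1}$, and put $b_i=\|C^{1/2}G_i\|_\HS$. With constants depending only on $(p,M)$:
\begin{itemize}
\item[(a)] $E\|G_1^*\zeta\|^2\lesssim b_1^2/n$ and $E\|G_1^*\Delta G_2\|_\HS^2\lesssim b_1^2b_2^2/n$;
\item[(b)] if $\|C^{1/2}G_i\|\le1$ and $b_i^2\le d$ for $i=1,2$, where $2\le d\le n$, then $(E\|G_1^*\Delta G_2\|^d)^{1/d}\lesssim\sqrt{d/n}$. Hence $\|G_1^*\Delta G_2\|\lesssim\sqrt{d/n}$ with probability at least $1-e^{-d}$.
\end{itemize}
\end{lemma}

Part (b) is a version for dependent data of the effective rank bound of Koltchinskii and Lounici (2017).

\begin{lemma}\label{L3}
For every $\delta\in(0,1)$ there is $c=c(p,M,\delta)$ such that, for $n\ge c^2$, we have $\|\wh C^{1/2}-C^{1/2}\|\le c\sigma/\sqrt n$ with probability at least $1-\delta$.
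\end{lemma}

Applying Lemma~\ref{L2}(a) to each eigenfunction of $C$ gives $E|\wh\sigma^2-\sigma^2|\lesssim\sigma^2/\sqrt n$. Thus, w.h.p.,
\begin{equation}\label{eq:block0}
\sigma^2/2\le\wh\sigma^2\le2\sigma^2,\qquad\|\wh\mu-\mu\|\le\kappa,\qquad\|\wh C^{1/2}-C^{1/2}\|\le\beta\kappa .
\end{equation}
In the remaining lemmas and in the proofs of Theorems~\ref{thm:chi}--\ref{thm:m}, we condition on a block 0 satisfying \eqref{eq:block0}. Then $\kappa^2\asymp\alpha_T$. Since $[C^{1/2},P]=0$ and $E_h=I-hW_h^{-1}$, we have for $h\in\mathcal H$
\begin{equation}\label{eq:W}
\begin{gathered}
\|C^{1/2}W_h^{-1}-E_h\|\le\beta,\qquad\|C^{1/2}W_h^{-1}\|\le2,\qquad\|C^{1/2}\Lambda_h^{1/2}\|\le2,\\
\|[W_h,P]\|\le\beta\kappa,\qquad\|[E_h,P]\|\le\beta,\qquad\|W_ha\|\le\|a\|_C+2h\|a\| .
\end{gathered}
\end{equation}

\begin{lemma}\label{L4}
W.h.p., for all $h\in\mathcal H$ and $i=1,3$,
\[
\|S_h^{-1}(\wh D_h^{(i)}-D_h)S_h^{-1}\|\le\gamma\qquad\text{and}\qquad\|C^{1/2}V_h\|\le3 .
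\]
\end{lemma}

\begin{lemma}\label{L5}
There is $c_1=c_1(p,L,M)\ge p$ such that, on the event of Lemma~\ref{L4}, for all $h\in\mathcal H$:
\begin{itemize}
\item[(a)] $\wh P_h$ has rank at most $K$, and $\|Q\wh P_h\|\le2\sqrt\gamma$;
\item[(b)] $\|(I-\wh P_h)PE_h\|\le3\gamma$ whenever one of the following holds:
\[
\text{\rm(i)}\ h\ge c_1\kappa\rho_F^{-3/2},\qquad
\text{\rm(ii)}\ h\wedge\sqrt{\theta_K}\ge c_1\kappa/\rho_F,\qquad
\text{\rm(iii)}\ hr_1\ge c_1(\kappa+\sqrt{\theta_2}).
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{L6}
Let $\mathcal V$ have dimension $J$ and depend only on blocks $0$--$3$, and put $\Gamma_\kappa=\Gamma+\kappa^2I$. W.h.p., the predictor from \eqref{eq:ridge} satisfies
\[
\ell_m\lesssim(1+J)\kappa^2+\inf_{\widetilde A=\widetilde AP_{\mathcal V}}\|(A-\widetilde A)\Gamma_\kappa^{1/2}\|_\HS^2 .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:chi}}

Let $\omega$ be the smallest positive number $h$ satisfying one of (i)--(iii). Then $\omega\ge\kappa$. Let $h_*$ be the smallest element of $\mathcal H$ that is at least $\omega$, or $h_*=\wh\sigma$ if there is none. In both cases $h_*\le\min\{2\omega,\wh\sigma\}$. Let $P_*$ be the projection on the span of those $\psi_l$ with $\sqrt{\theta_l}\ge20h_*$.

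\medskip\noindent\textit{Step 1: the selected space covers the large factors.} We claim that
\begin{equation}\label{eq:cover}
\wh h\le h_*,\qquad\|(I-\wh P_{\wh h})P_*\|\le0.38 .
\end{equation}
If $h_*=\wh\sigma$, then $P_*=0$ and the claim is trivial. Otherwise, Lemma~\ref{L5} gives for every grid point $h'\ge h_*$
\[
\|(\wh P_{h'}-P)E_{h'}\|\le\|\wh P_{h'}Q\|+\|(I-\wh P_{h'})PE_{h'}\|\le0.03 .
\]
Also $\|(I-\wh P_{h_*})PE_{h'}\|\le3\gamma$, since $E_{h'}=E_{h_*}W_{h_*}W_{h'}^{-1}$ and $\|W_{h_*}W_{h'}^{-1}\|\le1$. So $h_*$ passes the selection rule, and $\wh h\le h_*$. The rule for the pair $(\wh h,h_*)$ now yields $\|(I-\wh P_{\wh h})PE_{h_*}\|\le0.28$. Finally,
\[
\|(I-E_{h_*})P_*\|=h_*\|W_{h_*}^{-1}P_*\|\le\|W_{h_*}^{-1}C^{1/2}\|/20\le0.1,
\]
which proves \eqref{eq:cover}. In particular, $\operatorname{rank}P_*\le\wh K\le K$.

\medskip\noindent\textit{Step 2: the loadings.} Write $h=\wh h$ and drop this subscript. If $\wh K=0$, then $P_*=0$ and \eqref{eq:main} below follows directly from \eqref{eq:W}. Suppose that $\wh K\ge1$. Put
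\[
\wh S=(\wh D_h+\nu^2I)^{1/2},\qquad\Xi=\wh S^{-1}(\wh D_h^{(3)}-\wh D_h)\wh S^{-1}.
\]
Lemma~\ref{L4} gives $\|S\wh S^{-1}\|^2\le(1-\gamma)^{-1}$ and $\|\Xi\|\le3\gamma$. We have $\wh S\wh U=\wh U\bm s$ with a diagonal matrix $\bm s\ge\sqrt2\nu I$, and $\|(I-\wh P)\wh S\|\le\sqrt2\nu$. Hence
\[
\wh U^*\wh D_h^{(3)}\wh U=\bm s\bm m\bm s,\qquad\bm m=I-\nu^2\bm s^{-2}+\wh U^*\Xi\wh U,\qquad\|\bm m^{-1}\|\le3 .
\]
Define $U=\wh D_h^{(3)}\wh U(\bm s\bm m\bm s)^{-1}$. Then
\[
\wh PU=\wh U,\qquad\|U-\wh U\|=\|(I-\wh P)\wh S\,\Xi\wh U\bm m^{-1}\bm s^{-1}\|\le9\gamma .
\]
So $\|x\|\le\|Ux\|\le2\|x\|$, and $\wh\Pi=WU(U^*WU)^{-1}U^*$ is well defined.

Next, $WU=\wh B_3V_*\bm m^{-1}\bm s^{-1}$ with $V_*=VS\wh S^{-1}\wh U$. The operator $V_*$ depends only on blocks 0--2, has rank at most $K$, and satisfies $\|C^{1/2}V_*\|\le4$. Conditionally on those blocks, Lemma~\ref{L2}(a) and Markov's inequality give $\|(\wh B_3-B)V_*\|\le\kappa$ w.h.p. Since $QB=0$, we obtain, using \eqref{eq:W} for the second bound,
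\begin{equation}\label{eq:leak}
\|QWU\|\le3h,\qquad\|WQU\|\le4h .
\end{equation}

\medskip\noindent\textit{Step 3: the scores.} The operator $N=\wh\Pi W$ is self-adjoint. For $f\in H$,
\[
\langle f,(W-N)f\rangle=\min_x\langle f-Ux,W(f-Ux)\rangle,
\]
and the minimizer $x_f$ satisfies $Nf=WUx_f$. Fix a unit vector $f\in H_F$. By \eqref{eq:cover} and Step 2, $\|U^*g\|\ge\|g\|/2$ on the range of $P_*$. So there is $x$ with $P_*Ux=P_*f$ and $\|x\|\le2$. For this $x$,
\[
f-Ux=(P-P_*)(f-Ux)-QUx,\qquad\|f-Ux\|\le5 .
\]
As $\|W(P-P_*)\|\le22h_*$, \eqref{eq:leak} shows that the minimum is $\lesssim h_*$. Therefore $\|P(W-N)P\|\lesssim h_*$. Since $W\ge hI$, also $\|x_f\|\le1+\|f-Ux_f\|\lesssim\sqrt{h_*/h}$. By \eqref{eq:leak},
\[
\|QNP\|\lesssim\sqrt{hh_*},\qquad\|QNQ\|\le\|QWU\|^2/h\le9h .
\]
Now $(\wh\Pi-P)W=P(N-W)P+PNQ+QNP+QNQ-PWQ$, and each term has norm $\lesssim h_*$. The rank is at most $2K$ and $\|W^{-1}W_\kappa\|\le1$, so
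\begin{equation}\label{eq:main}
\|(\wh\Pi-P)W_\kappa\|_\HS\lesssim h_* .
\end{equation}

By \eqref{eq:block0}, \eqref{eq:W} and $\kappa\|\wh\Pi-P\|\lesssim h_*$,
\[
\ell_\chi=\|(\wh\Pi-P)C^{1/2}\|_\HS^2+\|(I-\wh\Pi)(\wh\mu-\mu)\|^2\lesssim h_*^2 .
\]
Parts (a), (b) and the loss bound in (c) follow by bounding $\omega$ through (i), (iii) and (ii), respectively. If the constant in (c) is large enough, then $\sqrt{\theta_K}\ge20h_*$. Thus $P_*=P$ and $\wh K=K$. \qed

\subsection{Proof of Theorem \ref{thm:m}}

By \eqref{eq:riesz} and \eqref{eq:W}, $\Gamma_\kappa\le(4M+1)W_\kappa^2$.

(a) Here $J\le K$ and $\wh\Pi=\wh\Pi P_{\mathcal V}$. Take $\widetilde A=A\wh\Pi$ in Lemma~\ref{L6}. Then $A-\widetilde A=A(P-\wh\Pi)$, and \eqref{eq:main} gives
\begin{equation}\label{eq:f1}
\ell_m\lesssim\omega^2 .
\end{equation}
By (i), this settles $K\ge3$.

For a second bound, let $\sum_\tau\pi_\tau F_{1,t-\tau}$ be the linear projection of $F_{1,t}$ on its own $p$ lags, and put $A^\circ x=\psi_1\sum_\tau\pi_\tau\langle\psi_1,x_\tau\rangle$. By \eqref{eq:riesz}, $\|A^\circ\|\le Mr_1$. The first coordinate of $E[F_t\mid X_t]$ has the same projection on these lags. It differs from some combination of them by a term in the other factors, whose variance is at most $ML^2\theta_2$. Each remaining coordinate has variance at most $\theta_2$. Hence $\|(A-A^\circ)\Gamma_\kappa^{1/2}\|_\HS^2\lesssim\theta_2+\kappa^2$. Take $\widetilde A=A^\circ\wh\Pi$, so that $A-\widetilde A=A-A^\circ+A^\circ(P-\wh\Pi)$. By \eqref{eq:main} and (iii),
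\begin{equation}\label{eq:f2}
\ell_m\lesssim\kappa^2+\theta_2+r_1^2\omega^2\lesssim\kappa^2+\theta_2 .
\end{equation}
This settles $K=1$. For $K=2$, use \eqref{eq:f1} and (ii) if $\sqrt{\theta_2}\ge c_1\kappa/\rho_F$, and use \eqref{eq:f2} otherwise.

(b) Take $\widetilde A=AP_{\mathcal V}$. Since $\|(I-P_{\mathcal V})W_\kappa\|\le\wh\sigma/\sqrt J+\kappa$, Lemma~\ref{L6} gives $\ell_m\lesssim J\kappa^2+\sigma^2/J\lesssim\alpha_T\sqrt T$. \qed

\subsection{Proofs of Theorem \ref{thm:minimax} and Proposition \ref{prop:sharp}}

The upper bounds follow from Theorems~\ref{thm:chi}--\ref{thm:m} with $\delta=1/4$ and $c_0=\underline c$. For the lower bounds we hide factors among error directions of the same variance.

\medskip\noindent\textit{Step 1: the models.} Let $0<r\le1/4$, $d\ge4$ and $d'=\lfloor d/(16r^2)\rfloor\ge d$. Take $u\in\{\pm d^{-1/2}\}^d$ and $w\in\{\pm d'^{-1/2}\}^{d'}$, embedded in the first and second summand of $\mathbb R^d\oplus\mathbb R^{d'}$. Let $Z_t=(Z_t^{(1)},Z_t^{(2)})$ be the stationary Gaussian VAR(1) with coefficient matrix $\Phi$ and innovation covariance $I-\Phi^2$, where
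\[
\Phi=r\,uu'\quad\text{(type I)}\qquad\text{or}\qquad\Phi=r(uw'+wu')\quad\text{(type II)} .
\]
Then $E[Z_tZ_s']=\Phi^{|t-s|}$. Type I contains the factor $u'Z_t$, and type II also contains $w'Z_t$. Complete these to $K$ factors by independent AR(1) processes with coefficient $1/4$ and standard normal innovations. The first added process, if there is one, receives an input:
\[
z_t=\tfrac14z_{t-1}+b\,u'Z_{t-1}+\xi_t,\qquad b\in\{0,1/(8\sqrt d)\}.
\]
The coordinates of $Y_t$ in a fixed orthonormal system are $(2K+2)^{-1/2}$ times the added processes, $Z_t^{(1)}/\sqrt d$ and $Z_t^{(2)}/\sqrt{d'}$.

Assumption~\ref{as:1} holds by construction. Before scaling, the factors have a VAR matrix with singular values in $[3r/4,1/2]$ and an innovation covariance between $\frac34I$ and $I$. Their covariance therefore has its spectrum in $[3/4,4/3]$, and the sum in Assumption~\ref{as:2}(b) has its spectrum in $[1/3,4]$. This gives Assumption~\ref{as:2}(b) and $\rho_F\ge9r/16$, both of which are invariant under scaling. After scaling, $\sigma^2\le1$ and
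\[
\|A_1\|\le\max\{1/4,r\sqrt{d'/d}\}+b\sqrt d\le3/8 .
\]
So the models belong to $\mathcal P(K,\rho)$ whenever $r\ge2\rho$.

\medskip\noindent\textit{Step 2: information about $u$.} Let $\mathbb P_u$ be the law of the sample with $w$ drawn uniformly, and let $\mathbb P_0$ be the law for $\Phi=0$ and $b=0$. We use the second moment method (Ingster and Suslina, 2003). Write the covariance of $(Z_1,\dots,Z_T)$ as $I+\Omega_w$. Then $\|\Omega_w\|\le2r/(1-r)\le2/3$ and $\|\Omega_w\|_\HS^2\le5Tr^2$. Gaussian integration shows that the chi-square divergence $\mathrm{Chi}$ between the laws of $(Z_1,\dots,Z_T)$ under $\mathbb P_u$ and $\mathbb P_0$ satisfies
\begin{equation}\label{eq:chi}
1+\mathrm{Chi}=E\det(I-\Omega_w\Omega_{\tilde w})^{-1/2}
\le E\exp\big\{\tfrac12\tr(\Omega_w\Omega_{\tilde w})+\tfrac12\|\Omega_w\Omega_{\tilde w}\|_\HS^2\big\},
\end{equation}
where $\tilde w$ is an independent copy of $w$. The inequality follows from the power series of the logarithm, since $\|\Omega_w\Omega_{\tilde w}\|\le1/2$.

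For type I the exponent is $O(Tr^2)$. For type II,
\[
\tr(\Omega_w\Omega_{\tilde w})=2\sum_{k=1}^{T-1}(T-k)\tr(\Phi_w^k\Phi_{\tilde w}^k)=4(T-1)r^2w'\tilde w+O(Tr^4),
\]
and $\|\Omega_w\Omega_{\tilde w}\|_\HS^2=O(Tr^4)$. Since $Ee^{xw'\tilde w}\le e^{x^2/(2d')}$ and $d'\ge d/(32r^2)$, we get $\log(1+\mathrm{Chi})\le64T^2r^6/d+O(Tr^4)$.

Given $w$ and $Z_1,\dots,Z_T$, the variable $z_1$ is normal with variance in $[1,4/3]$, and its mean has second moment at most $4/3$. Each later $z_t$ contributes $b^2/2$ to the expected conditional Kullback--Leibler divergence. The chain rule, convexity, and $\KL\le\log(1+\mathrm{Chi})$ now give
\begin{equation}\label{eq:kl}
\KL(\mathbb P_u,\mathbb P_0)\lesssim1+Tb^2+\begin{cases}Tr^2,&\text{type I},\\T^2r^6/d+Tr^4,&\text{type II}.\end{cases}
\end{equation}

\medskip\noindent\textit{Step 3: choice of parameters.} We use the following settings, with $d=\lceil c_2d_0\rceil$ for a large constant $c_2$.
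\begin{center}
\begin{tabular}{llcccl}
\toprule
Target&Factors&Type&$r$&$b$&$d_0$\\
\midrule
$\chi$&$K=1$&I&$2\rho$&$0$&$1+Tr^2$\\
$\chi$&$K\ge2$&II&$2\rho$&$0$&$1+Tr^3$\\
$m$&$K=1$&I&$1/4$&$0$&$T$\\
$m$&$K=2$&I&$2\rho$&$1/(8\sqrt d)$&$\sqrt T+Tr^2$\\
$m$&$K\ge3$&II&$2\rho$&$1/(8\sqrt d)$&$\sqrt T+Tr^3$\\
\bottomrule
\end{tabular}
\end{center}
In every row, \eqref{eq:kl} is $\lesssim d/c_2$. By Hoeffding's inequality and a union bound, there are $\lfloor e^{d/16}\rfloor$ vectors $u$ with pairwise $|u'\tilde u|\le1/2$. For large $c_2$, Fano's inequality (Tsybakov, 2009, Chapter 2) shows that any rule for identifying $u$ among them has average error probability at least $1/2$.

\medskip\noindent\textit{Step 4: separation.} Consider two models with distinct vectors $u,\tilde u$ from this set and any $w,\tilde w$. In the first three rows, the difference of their targets has a coordinate equal to a constant times $d^{-1/2}\{u-(u'\tilde u)\tilde u\}'Z$, where $Z$ is $Z_t$ or $Z_{t-1}$. In the last two rows it has a coordinate equal to a constant times $b(u-\tilde u)'Z_{t-1}$. In each case this coordinate is normal with variance at least $c/d$.

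Let $\pi,\tilde\pi$ be the two laws under which the losses are computed. Before scaling, their covariance matrices have spectra in $[1/3,4]$ and differ by a matrix of rank at most $2Kp$. Thus $\KL(\pi,\tilde\pi)\lesssim1$, and the measure $\pi\wedge\tilde\pi$ has mass at least $\frac12e^{-\KL(\pi,\tilde\pi)}\ge c_3>0$. The set on which the squared coordinate is below $c_3^2c/(4d)$ has $\pi$-probability at most $c_3/2$. For any map, the sum of its two losses is at least half the integral of the squared difference of the targets against $\pi\wedge\tilde\pi$. It is therefore at least $2c_4/d$, with $c_4=c_3^3c/32$.

An estimate with loss below $c_4/d$ thus identifies $u$. By Step 3, every estimator has loss at least $c_4/d$ with probability at least $1/2$ under one of the models. This proves Theorem~\ref{thm:minimax}.

\medskip\noindent\textit{Proof of Proposition~\ref{prop:sharp}(a).} Take $\Phi=0$, $b=1/(8\sqrt d)$ and $d_0=\sqrt T$, with $z_t$ as the only factor. It is an AR(1) process with coefficient $1/4$ and i.i.d.\ innovations $bu'Z_{t-1}+\xi_t$. The error is a multiple of $Z_t$ in each summand and is independent of earlier curves. We have $\KL(\mathbb P_u,\mathbb P_0)\lesssim1+Tb^2$, and Steps 3--4 apply unchanged.

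\medskip\noindent\textit{Proof of Proposition~\ref{prop:sharp}(b).} Take type I with $r=2\rho$, $b=0$ and $d=\lceil4+30Tr^2\rceil$, and draw $u$ uniformly. The law $\mathbb P_0$ has $K-1$ factors, and all factor variances are at least $\{(2K+2)d\}^{-1}$. Now $\Omega_u$ is the Kronecker product of a fixed matrix with $uu'$, so the exponent in the analogue of \eqref{eq:chi} is at most $3Tr^2(u'\tilde u)^2$. The even moments of $\sqrt d\,u'\tilde u$ are at most the standard normal ones. Hence $1+\mathrm{Chi}\le(1-6Tr^2/d)^{-1/2}<5/4$. The total variation distance is below $1/4$, so the two error probabilities sum to at least $3/4$. \qed

\subsection{Proofs of the Lemmas}\label{sec:lemmas}

\subsubsection*{Proof of Lemma \ref{L1}}

Only the factors link the blocks. Let $s_t$ be $(F_t',\dots,F_{t-p+1}')'$, standardized to identity covariance. It is a Gaussian Markov chain with $E[s_ks_0']=\mathcal A^k$ for a matrix $\mathcal A$ with $\|\mathcal A\|\le1$. By \eqref{eq:riesz}, $\Var(\sum_kx_k's_k)\le pM^2\sum_k\|x_k\|^2$. Applying the Cauchy--Schwarz inequality with each coordinate of $s_0$ gives $\sum_k\|\mathcal A^k\|_\HS^2\le Kp^2M^2$. The terms are nonincreasing, so $\|\mathcal A^k\|_\HS^2\lesssim1/k$.

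By the Markov property, the mutual information between the observations before and after a gap equals $-\frac12\log\det(I-\mathcal A^k\mathcal A^{k\prime})$ for some $k\ge\log T$. This tends to zero uniformly. Apply Pinsker's inequality at each of the four gaps. \qed

\subsubsection*{Proof of Lemma \ref{L2}}

Let $\bm Z:H^{p+1}\to\mathbb R^n$ have as its rows the pairs $(Y_t,X_t)$ minus their expectation. Then $\Delta=n^{-1}(\bm Z^*\bm Z-E\bm Z^*\bm Z)-\zeta\otimes\zeta$. Let $\widetilde{\bm Z}$ be an independent copy. The operators $\bm Z_\pm=(\bm Z\pm\widetilde{\bm Z})/\sqrt2$ are again independent copies, and
\[
\bm Z^*\bm Z-\widetilde{\bm Z}^*\widetilde{\bm Z}=\bm Z_+^*\bm Z_-+\bm Z_-^*\bm Z_+ .
\]
By \eqref{eq:riesz}, the covariance of $\bm Z$ is dominated by that of $\sqrt{M'}\bm NC^{1/2}$, where $M'=(p+1)M$ and $\bm N$ is a standard normal array. The latter therefore has the law of $\bm Z$ plus an independent centered Gaussian term. Repeated use of Jensen's inequality gives, in either norm and for $d\ge1$,
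\[
\big(E\|G_1^*(\bm Z^*\bm Z-E\bm Z^*\bm Z)G_2\|^d\big)^{1/d}
\le2M'\big(E\|G_1^*C^{1/2}\bm N^*\widetilde{\bm N}C^{1/2}G_2\|^d\big)^{1/d},
\]
with $\widetilde{\bm N}$ an independent copy of $\bm N$. For the Hilbert--Schmidt norm and $d=2$, the last expectation equals $nb_1^2b_2^2$.

Under the conditions of (b), apply \eqref{eq:chevet} conditionally on $\bm G=\widetilde{\bm N}C^{1/2}G_2$. The right side is then $\lesssim$ the $L^d$ norm of $\|\bm G\|_\HS+\sqrt d\|\bm G\|$. This is $\lesssim\sqrt{nd}$ by \eqref{eq:chevet} and its vector case.

Finally, $G_i^*\zeta$ is Gaussian with covariance at most $M'G_i^*CG_i/n$. Its $L^4$ norm is $\lesssim b_i/\sqrt n$, and under (b) its $L^{2d}$ norm is $\lesssim\sqrt{d/n}$. This bounds the centering term. \qed

\subsubsection*{Proof of Lemma \ref{L3}}

Put $s=c_5\sigma/\sqrt n$ with $1\le c_5\le\sqrt n$. In this proof, let $W=(C+s^2I)^{1/2}$ and $\Delta=\wh C-C$. The map $\mathcal LX=WX+XW$ has inverse $\mathcal L^{-1}X=\int_0^\infty e^{-xW}Xe^{-xW}dx$, of norm at most $1/(2s)$. We first bound $X^\circ=\mathcal L^{-1}\Delta$.

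For $k\ge0$ with $w_k=2^ks\le\|W\|$, let $\Pi_k$ and $\Pi_{\ge k}$ be the spectral projections of $W$ for $[w_k,2w_k)$ and $[w_k,\infty)$. Put $X^{(k)}=\Pi_kX^\circ\Pi_{\ge k}$. These operators have orthogonal ranges and $X^\circ$ is self-adjoint, so
\[
\|X^\circ\|^2\le4\sum_k\|X^{(k)}\|^2 .
\]
Let $G_k=W^{-1}\Pi_{\ge k}$ and $N_k=\Pi_k\Delta G_k$. Then $X^{(k)}=N_k-\mathcal L^{-1}(WN_k)$. The integral formula bounds the last term by $\|N_k\|$. Hence $\|X^{(k)}\|\le4w_k\|G_k\Delta G_k\|$.

Put $d_k=\|C^{1/2}G_k\|_\HS^2\le n$. Lemma~\ref{L2}(b) gives $E\|X^{(k)}\|^2\lesssim w_k^2(d_k+2)/n$. If $\lambda_j$ are the eigenvalues of $C$, then
\[
\sum_kw_k^2d_k=\sum_j\frac{\lambda_j}{\lambda_j+s^2}\sum_{k:\,w_k^2\le\lambda_j+s^2}w_k^2\le\frac43\sigma^2,
\qquad\sum_kw_k^2\le\frac83\sigma^2 .
\]
So $E\|X^\circ\|^2\lesssim\sigma^2/n$, with a constant free of $c_5$. Choose $c_5$ so that $\|X^\circ\|\le s/4$ with probability at least $1-\delta$.

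On that event, $X\mapsto X^\circ-\mathcal L^{-1}(X^2)$ is a contraction of the ball of self-adjoint operators with $\|X\|\le s/2$. Its fixed point satisfies $(W+X)^2=\wh C+s^2I$ and $W+X\ge0$. Thus $\|(\wh C+s^2I)^{1/2}-W\|\le s/2$. Since $0\le\sqrt{x+s^2}-\sqrt x\le s$ for $x\ge0$, we conclude that $\|\wh C^{1/2}-C^{1/2}\|\le3s/2$. \qed

\subsubsection*{Proof of Lemma \ref{L4}}

Let $\Delta_i=\wh B_i-B$ and $V_h^0=\Lambda_hB^*W_h^{-1}S_h^{-1}$. Expanding the product and using $\|S_h^{-1}\|\le1/\nu$ gives
\begin{equation}\label{eq:exp}
\|S_h^{-1}(\wh D_h^{(i)}-D_h)S_h^{-1}\|\le\nu^{-1}\big(\|W_h^{-1}\Delta_iV_h\|+\|W_h^{-1}\Delta_2V_h^0\|\big).
\end{equation}
Put $d_h=\beta^2n\nu^2=\beta^2c_0^2\wh\sigma^2/h^2\le n$. Along the grid, these numbers form a geometric sequence whose smallest term is at least $\beta^2c_0^2$. Hence $\sum_he^{-d_h}$ is arbitrarily small for large $\underline c$. Also, $d_h$ then exceeds any given multiple of $\bar K+p\sigma^2/h^2$.

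By \eqref{eq:W}, $C^{1/2}W_h^{-1}$ has norm at most 2, and its Hilbert--Schmidt norm on $H$ is at most $\sigma/h$. The operator $C^{1/2}V_h^0$ has rank at most $K$. Its norm is at most 2, because $\|\Lambda_h^{1/2}B^*W_h^{-1}S_h^{-1}\|\le1$. Lemma~\ref{L2} with $d=d_h$ shows that w.h.p., for all $h$,
\[
\|W_h^{-1}\Delta_2W_h^{-1}\|+\|W_h^{-1}\Delta_2V_h^0\|\le c\beta\nu,\qquad\|\Delta_2\|_\HS\le\kappa\sigma,
\]
where $c=c(p,M)$. Now
\[
C^{1/2}(V_h-V_h^0)=(C^{1/2}W_\kappa^{-1})(W_h^{-1}\Delta_2^*W_h^{-1})S_h^{-1}.
\]
Its norm is at most $2c\beta\le1$, and its Hilbert--Schmidt norm is at most $2\kappa\sigma/(h^2\nu)=2\sigma/h$. Therefore $\|C^{1/2}V_h\|\le3$ and $\|C^{1/2}V_h\|_\HS^2\le d_h$.

Conditionally on block 2, Lemma~\ref{L2}(b) now gives $\|W_h^{-1}\Delta_iV_h\|\le c\beta\nu$ w.h.p.\ for all $h$ and $i=1,3$. For small $\beta$, \eqref{eq:exp} is at most $\gamma$. \qed

\subsubsection*{Proof of Lemma \ref{L5}}

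Lemma~\ref{L4} implies
\begin{equation}\label{eq:sand}
(1-\gamma)D_h-\gamma\nu^2I\le\wh D_h\le(1+\gamma)D_h+\gamma\nu^2I .
\end{equation}

(a) Since $D_h$ has rank at most $K$, so has $\wh P_h$. From $B=PB$ we get $QW_h^{-1}B=QW_h^{-1}[P,W_h]W_h^{-1}B$. As $|\langle f,Ba\rangle|\le\sqrt p\|f\|_C\|a\|_C$, \eqref{eq:W} yields $\|QD_hQ\|\le16p\beta^2\nu^2\le\gamma\nu^2$ for small $\beta$. By \eqref{eq:sand},
\[
\nu^2\wh P_h\le\wh D_h+\gamma\nu^2I\le(1+\gamma)D_h+2\gamma\nu^2I .
\]
Hence $\|Q\wh P_hQ\|\le4\gamma$.

(b) Let $g$ be a unit vector with $\wh P_hg=0$, and put $f=PW_h^{-1}g$. Then $\|f\|\le1/h$ and $\|f\|_C\le2$. It suffices to prove $\|f\|_C\le\gamma$. Indeed, this gives $\|PC^{1/2}W_h^{-1}(I-\wh P_h)\|\le\gamma$, and $\|PC^{1/2}W_h^{-1}-E_hP\|\le2\beta$ by \eqref{eq:W}.

By \eqref{eq:sand}, $\|\Lambda_h^{1/2}B^*f\|^2=\langle g,D_hg\rangle\le4\nu^2$. So for every $a\in H^p$,
\begin{equation}\label{eq:dual}
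\langle f,Ba\rangle^2\le4\nu^2\langle W_ha,W_\kappa a\rangle
\le4\nu^2(\|a\|_C+2h\|a\|)(\|a\|_C+2\kappa\|a\|).
\end{equation}
By the definition of $\rho_F$, there is $a_f\in H_F^p$ with $\|a_f\|_C=1$ and $\langle f,Ba_f\rangle\ge\rho_F\|f\|_C$.

\textit{Case (i).} Take $a=A^*f$ and $y^2=\langle f,Ba\rangle=\langle a,\Gamma a\rangle$. This is the variance of the conditional mean of $\langle f,Y_t\rangle$, so $y\le2$. Also $\|a\|_C\le\sqrt My$ and $\|a\|\le L/h$. By \eqref{eq:dual},
\[
y^4\le4\nu^2(\sqrt My+2L)(\sqrt My+2L\nu)\lesssim\nu^2(y+\nu).
\]
Either $y\le\nu\le1$ or $y^3\lesssim\nu^2$. In both cases $y\lesssim\nu^{2/3}$. Therefore
\[
\rho_F\|f\|_C\le\langle a,\Gamma a_f\rangle\le\sqrt My\lesssim\nu^{2/3}\le c_1^{-2/3}\rho_F .
\]

\textit{Case (ii).} Take $a=a_f$, for which $\|a\|\le\theta_K^{-1/2}$. By \eqref{eq:dual},
\[
\rho_F\|f\|_C\le2\kappa/h+4\kappa/\sqrt{\theta_K}\le6\rho_F/c_1 .
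\]

\textit{Case (iii).} Write $f=f_1\psi_1+f_\perp$ with $f_\perp\perp\psi_1$, and put $z=|f_1|\sqrt{\theta_1}$. Then $z\le\min\{2,\sqrt{\theta_1}/h\}$ and $\|f_\perp\|_C\le\sqrt{\theta_2}/h\le\sqrt p/c_1$. Take
\[
a_\tau=\frac{\operatorname{Corr}(F_{1,t},F_{1,t-\tau})}{r_1\sqrt{\theta_1}}\,\psi_1,
\]
so that $\|a\|_C=1$ and $\|a\|=\theta_1^{-1/2}$. By \eqref{eq:dual}, $r_1z\le\sqrt{p\theta_2}/h+2\nu(1+2h/\sqrt{\theta_1})$. Multiplying by $z$ gives
\[
r_1z^2\le2\sqrt{p\theta_2}/h+8\nu\lesssim r_1/c_1 .
\]

In all three cases, $\|f\|_C\le\gamma$ for large $c_1$. \qed

\subsubsection*{Proof of Lemma \ref{L6}}

Condition on blocks 0--3. Let $\wh\Gamma$ be the sample covariance of $X_t$ in block 4, and put $\wh\Gamma_\kappa=\wh\Gamma+\kappa^2I$. Apply Lemma~\ref{L2}(b) with $G_i=(C+\kappa^2I)^{-1/2}$ on $H^p$ and $d=\beta^2n$. Together with \eqref{eq:riesz}, it gives $\frac12\Gamma_\kappa\le\wh\Gamma_\kappa\le\frac32\Gamma_\kappa$ w.h.p.

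Let $e_t=Y_t-m(X_t)$, so that $N=\wh B_4-A\wh\Gamma$ is the sample cross-covariance of $e_t$ and $X_t$. Choose $O:\mathbb R^{pJ}\to\mathcal V^p$ with $O^*\Gamma_\kappa O=I$. Since $e_t$ is independent of earlier curves, the terms $e_t\otimes O^*(X_t-EX_t)$ are uncorrelated, with second moments at most $pJ\sigma^2$. Adding the centering term gives $E\|NO\|_\HS\le2\sigma\sqrt{pJ/n}$. Thus, w.h.p.,
\[
\|NO\|_\HS\le\kappa\sqrt J,\qquad\|\bar e\|\le\kappa,\qquad\|\bar X-EX_t\|\le\kappa .
\]

For any $\widetilde A=\widetilde AP_{\mathcal V}$, put $\Theta=\wh A-\widetilde A$. The normal equations of \eqref{eq:ridge} give
\[
\|\Theta\wh\Gamma_\kappa^{1/2}\|_\HS^2=\big\langle\Theta,\,N+(A-\widetilde A)\wh\Gamma_\kappa-\kappa^2A\big\rangle_\HS .
\]
Writing $\Theta=\Theta_0O^*$ shows that $|\langle\Theta,N\rangle_\HS|\le\|\Theta\Gamma_\kappa^{1/2}\|_\HS\|NO\|_\HS$. Therefore
\[
\|\Theta\Gamma_\kappa^{1/2}\|_\HS\lesssim\kappa\sqrt J+\|(A-\widetilde A)\Gamma_\kappa^{1/2}\|_\HS+\kappa\|A\|_\HS,
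\]
where $\|A\|_\HS\le\sqrt KL$. The lemma follows from
\[
\ell_m=\|(\wh A-A)\Gamma^{1/2}\|_\HS^2+\|\bar e-(\wh A-A)(\bar X-EX_t)\|^2
\le2\|(\wh A-A)\Gamma_\kappa^{1/2}\|_\HS^2+2\kappa^2 .
\]
\qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{0.6ex}

Aue, A., Norinho, D.~D., and H\"ormann, S. (2015). On the prediction of stationary functional time series. \emph{Journal of the American Statistical Association}, 110:378--392.

Bartlett, M.~S. (1937). The statistical conception of mental factors. \emph{British Journal of Psychology}, 28:97--104.

Bathia, N., Yao, Q., and Ziegelmann, F. (2010). Identifying the finite dimensionality of curve time series. \emph{Annals of Statistics}, 38:3352--3386.

Box, G.~E.~P. and Tiao, G.~C. (1977). A canonical analysis of multiple time series. \emph{Biometrika}, 64:355--365.

Cai, T.~T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Annals of Statistics}, 46:60--89.

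Cook, R.~D., Li, B., and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. \emph{Statistica Sinica}, 20:927--960.

Gao, Z. and Tsay, R.~S. (2022). Modeling high-dimensional time series: A factor model with dynamically dependent factors and diverging eigenvalues. \emph{Journal of the American Statistical Association}, 117:1398--1414.

Ingster, Y.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli}, 23:110--133.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: Inference for the number of factors. \emph{Annals of Statistics}, 40:694--726.

Lam, C., Yao, Q., and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. \emph{Biometrika}, 98:901--918.

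Lepski, O.~V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications}, 35:454--466.

Li, Z., Wang, Q., and Yao, J. (2017). Identifying the number of factors from singular values of a large sample auto-covariance matrix. \emph{Annals of Statistics}, 45:257--288.

Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

Otto, S. and Salish, N. (2022). Approximate factor models for functional time series. arXiv:2201.02532.

Qiao, X., Wang, Z., Yao, Q., and Zhang, B. (2025). Weight-calibrated estimation for factor models of high-dimensional time series. arXiv:2505.01357.

Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\par}
\end{document}
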